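\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\unit}{{\mathbf e}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{The least sensitive utility functions \\ for scalarization in multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which utility function makes the scalarization of a convex multi-objective problem least sensitive to errors in the data.
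The utility is applied to the benefits of $m$ objectives over a disagreement point, and all continuous monotone utility functions are admitted.
Suppose that the ideal benefits of the objectives differ by a factor of at most $R$.
We prove that the best possible bound on the relative change of the optimal benefits, under a relative error $\eps\to0$, is $\sqrt{(2(m-1-1/R)+o(1))\,\eps}$.
For $R=\infty$ we determine the best modulus of continuity for every $\eps$.
It is attained only by the Cobb-Douglas utility function with equal weights and its increasing transformations.
In this case, stability also forces the barrier property.
For finite $R$, we attain the bound by a new concave barrier utility function, which is dual to a fractional derivative of order $1/R$ of the Cobb-Douglas product.
In contrast, every CES utility function is more sensitive than Cobb-Douglas as soon as $(m-1)R\ge e$.
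For three normalized objectives, the optimal utility function is given by Heron's formula and is second-order cone representable.
\end{abstract}

\section{Introduction}

Scalarization replaces a multi-objective problem by a single-objective one whose solutions are (weak) Pareto optimal, see \cite{ehrgott}.
Lampariello, Sagratella, Sasso and Shikhman \cite{lsss} develop a general approach of this kind.
They fix a disagreement point $a$ and maximize a utility $u(a-f(x))$ of the benefits which the objectives $f_1,\ldots,f_m$ obtain over it.
Their examples are the Cobb-Douglas, Leontief, and CES utility functions, and their algorithm applies to utility functions with a barrier property.
The framework admits many other utility functions, and it gives no criterion for singling one out.

In this paper, we ask which utility function is {\it least sensitive} to errors in the data.
The question is prompted by the application in \cite{lsss}, where both the objectives and the disagreement point are estimated from financial time series.
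In bargaining terms, the players know their attainable benefits only up to a factor $e^{\pm\eps}$, and they want the agreement to depend on this error as little as possible.
The answer depends on what is known about units.
Call the largest benefit available to a player its ideal benefit, and consider the convex problems whose ideal benefits differ by a factor of at most $R\in[1,\infty]$.
Thus, $R=1$ means normalized objectives, and $R=\infty$ means arbitrary units.
Let $\omega_{u,R}(\eps)$ be the largest change in the logarithm of an optimal benefit which the error can cause on this class.
Our main result is the formula
\begin{equation}\label{eq:main}
 \min_u\ \limsup_{\eps\downarrow0}\ \frac{\omega_{u,R}(\eps)^2}{2\eps}\;=\;m-1-\frac1R .
\end{equation}
The minimum is over all continuous monotone utility functions. No concavity, smoothness, symmetry, or homogeneity is assumed.

The paper proceeds as follows.
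Section \ref{sec:frame} treats general utility functions.
It contains the lower bound in \eqref{eq:main}, see Theorem \ref{th:lower}, and shows that stability for $R=\infty$ implies the barrier property, see Theorem \ref{th:barrier}.
Section \ref{sec:classical} examines the three families from \cite{lsss}.
For $R=\infty$, the Cobb-Douglas utility function with equal weights is the best stable one at every error level, and it is essentially unique, see Theorem \ref{th:cd}.
For finite $R$, one might expect to gain by moving from Cobb-Douglas towards Leontief within the CES family.
Proposition \ref{prop:ces} shows that this usually makes matters worse.
In Section \ref{sec:optimal}, we construct a different family, which attains the minimum, see Theorem \ref{th:upper}.
Section \ref{sec:portfolio} gives its closed form for three normalized objectives.

We now relate these results to earlier work.
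Square-root estimates for minimizers under quadratic growth are classical, see \cite[Section 4.4]{bs}, and \cite{bednarczuk} for vector optimization.
The exponent $1/2$ is known to be sharp for the multi-objective steepest descent direction \cite{svaiter}.
Recent perturbation bounds concern generalized-mean welfare in allocation problems \cite{ykk} and Nash aggregation of gradients \cite{zhao}.
These results estimate the sensitivity of a given solution concept, whereas \eqref{eq:main} optimizes it over all utility functions.
In bargaining theory, continuity with respect to the feasible set has been studied as a qualitative axiom \cite{jt,pw}.
For $R=\infty$, our optimal scalarization is the Nash solution \cite{nash}, and for $m=2$, $R=1$ it is the Kalai-Smorodinsky solution \cite{ks}.
The latter need not be Pareto optimal for $m\ge3$, cf.\ \cite{roth}.
Our construction for $R=1$ extends it to every $m$ in a continuous and Pareto optimal way.
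To the best of our knowledge, formula \eqref{eq:main}, the characterization of the Nash solution by its modulus of continuity, and the scalarizations of Section \ref{sec:optimal} are new.
Three ideas in the proofs are borrowed.
Treating bargaining problems as budget sets follows Peters and Wakker \cite{pw}.
Equation \eqref{eq:ode} below is the income compensation equation of Hurwicz and Uzawa \cite{hu}.
Recovering a utility function from a cost function is Shephard's duality \cite{shephard}.

In short, we contribute the following.
\begin{itemize}
\item We find the smallest sensitivity of a utility scalarization for every number of objectives and every bound on their relative scales.
\item We characterize the Cobb-Douglas utility function with equal weights by stability alone, and we derive the barrier property from stability.
\item We construct optimal utility functions for all finite $R$. They are concave barriers, and their optimal benefits are unique and Pareto optimal on the corresponding class of problems.
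\end{itemize}

Inequalities between vectors are meant componentwise.
The nonnegative and positive orthants are $\R^m_+$ and $\R^m_{++}$, the unit vectors are $\unit_j$, and $\one$ is the vector of ones.
For $p\in\R^m$, we write $p_{(1)}\le\ldots\le p_{(m)}$ for its ordered components, and $p_{-j}$ for the vector obtained by deleting $p_j$.

\section{Sensitivity of scalarization via utility functions}\label{sec:frame}

Consider the minimization of $m\ge2$ convex functions $f_j:\R^n\to\R$ over a closed convex set $K$, and fix a disagreement point $a\in\R^m$.
We assume that $\{x\in K: f(x)\le a\}$ is bounded and contains a Slater point, i.e.\ some $\overline x$ with $f(\overline x)<a$.
By a {\it utility function} we mean a continuous function $u:\R^m_+\to\R$ with $u(y)\le u(z)$ whenever $y\le z$, extended by $-\infty$ outside $\R^m_+$.
As in \cite[Definition 2.7]{lsss}, it is a {\it barrier} if it equals a constant on the boundary of $\R^m_+$ and exceeds this constant on $\R^m_{++}$.
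The scalarized problem is
\begin{equation}\label{eq:scal}
\begin{array}{cl}
\underset{x}{\mbox{maximize}} & u(a-f(x))\\
\mbox{s.t.} & x\in K.
\end{array}
\end{equation}
We work with the {\it benefit set}
\[
 Y\triangleq\{y\in\R^m_+ : y\le a-f(x)\text{ for some }x\in K\}.
\]
It is compact and convex, it contains a positive vector, and $0\le z\le y\in Y$ implies $z\in Y$.
Let $\Y$ be the family of all subsets of $\R^m_+$ with these properties.
Each of them is a benefit set, as the choice $K=Y$, $f(x)=-x$, $a=0$ shows.
A point $y\in Y$ is Pareto optimal if no other $z\in Y$ satisfies $z\ge y$.

Let $S_u(Y)$ be the set of Pareto optimal maximizers of $u$ on $Y$.
It is nonempty by monotonicity, and it consists of the benefit vectors of the Pareto optimal solutions of \eqref{eq:scal}.
For $Y,Z\in\Y$ we clearly have
\begin{equation}\label{eq:iia}
 Z\subseteq Y\quad\Longrightarrow\quad S_u(Y)\cap Z\subseteq S_u(Z).
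\end{equation}

We measure errors in relative terms, so that they do not depend on units:
\[
 d(Y,Z)\triangleq\inf\{\eps\ge0: e^{-\eps}Y\subseteq Z\subseteq e^{\eps}Y\},\qquad
 d(y,z)\triangleq\inf\{\eps\ge0: e^{-\eps}y\le z\le e^{\eps}y\}.
\]
For positive vectors, $d(y,z)=\max_j|\log(z_j/y_j)|$. For nonnegative vectors with different supports, $d(y,z)=\infty$.
Errors in $f$ and $a$ translate into this distance through the Slater margin.

\begin{proposition}\label{prop:data}
Let $\widetilde Y$ be the benefit set of a second problem with data $\widetilde f,\widetilde a$ on $K$. Assume for some $\delta\in[0,1)$ that
\[
 \big|(\widetilde a_j-\widetilde f_j(x))-(a_j-f_j(x))\big|\le\delta\,(a_j-f_j(\overline x)),\quad\forall x\in K,\ j=1,\ldots,m.
\]
Then $(1-\delta)Y\subseteq\widetilde Y\subseteq(1+\delta)Y$, and hence $d(Y,\widetilde Y)\le-\log(1-\delta)$.
\end{proposition}
\begin{proof}
If $y\le a-f(x)$, then convexity gives $a-f(x')\ge(1-\delta)y+\delta(a-f(\overline x))$ at $x'=(1-\delta)x+\delta\overline x$.
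Thus, $\widetilde a-\widetilde f(x')\ge(1-\delta)y$.
If $y\le\widetilde a-\widetilde f(x)$, then $a-f(x)\ge y-\delta(a-f(\overline x))$.
Thus, $a-f(x'')\ge y/(1+\delta)$ at $x''=(x+\delta\overline x)/(1+\delta)$.
\end{proof}

The {\it ideal benefits} of $Y$ are $I_j(Y)\triangleq\max_{y\in Y}y_j$. For $R\in[1,\infty]$ we put
\[
 \Y_R\triangleq\{Y\in\Y: I_i(Y)\le R\,I_j(Y)\text{ for all }i,j\},
\]
so that $\Y_\infty=\Y$.

\begin{definition}\label{def:modulus}
The modulus of continuity of a utility function $u$ on $\Y_R$ is
\[
 \omega_{u,R}(\eps)\triangleq\sup\{d(y,z): Y,Z\in\Y_R,\ d(Y,Z)\le\eps,\ y\in S_u(Y),\ z\in S_u(Z)\}.
\]
We call $u$ stable on $\Y_R$ if $\omega_{u,R}(\eps)\to0$ for $\eps\downarrow0$. The sensitivity of $u$ on $\Y_R$ is
\[
 C_R(u)\triangleq\limsup_{\eps\downarrow0}\frac{\omega_{u,R}(\eps)^2}{2\eps}\in[0,\infty].
\]
\end{definition}

Finite sensitivity implies stability.
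Admitting also the maximizers which are not Pareto optimal could only increase the modulus, so our lower bounds cover this variant.
The utility functions which attain the bounds have no such maximizers.

\begin{proposition}\label{prop:single}
Let $u$ be stable on $\Y_R$. Then, for $Y\in\Y_R$, the set $S_u(Y)$ consists of a single point $\sigma(Y)$. This point is positive and depends continuously on $Y$.
\end{proposition}
\begin{proof}
Uniqueness and continuity are immediate.
Along the continuous path $(1-t)Y+t[0,1]^m$, $t\in[0,1]$, which stays in $\Y_R$, the support of $\sigma$ is locally constant.
At $t=1$ the only Pareto optimal point is $\one$.
\end{proof}

All our lower bounds rest on the following observation.
Two solutions must be close whenever each is almost feasible for the other problem, even if the two problems are far apart.

\begin{lemma}\label{lem:pair}
Let $u$ be stable on $\Y_R$, and let $Y,Z\in\Y$. If $R<\infty$, assume that their ideal benefits lie in $[1,R]$.
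If $y=\sigma(Y)\in e^\eps Z$ and $z=\sigma(Z)\in e^\eps Y$ for some $\eps\ge0$, then $d(y,z)\le\omega_{u,R}(\eps)$.
\end{lemma}
\begin{proof}
Put $G\triangleq\{\unit_1,\ldots,\unit_m\}$ if $R<\infty$, and $G\triangleq\emptyset$ otherwise.
Let $Y'$ and $Z'$ be the smallest members of $\Y$ containing $G\cup\{y,e^{-\eps}z\}$ and $G\cup\{e^{-\eps}y,z\}$, respectively.
Then $Y'\subseteq Y$ and $Z'\subseteq Z$, both sets belong to $\Y_R$, and $d(Y',Z')\le\eps$.
By \eqref{eq:iia}, $\sigma(Y')=y$ and $\sigma(Z')=z$.
\end{proof}

The sets $Y'$ and $Z'$ come from linear objectives on a simplex with at most $m+2$ vertices, whose coefficients are perturbed by factors $e^{\pm\eps}$.

Now let $R<\infty$, and let $u$ be stable on $\Y_R$. For $q\in[0,1]$ and $c\ge1$ consider the budget sets
\begin{equation}\label{eq:budget}
 Y_j(q,c)\triangleq\Big\{y\in[0,R]^m: q\,y_j+\sum_{i\ne j}y_i\le c\Big\}.
\end{equation}
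They depend continuously on $(q,c)$, and their ideal benefits lie in $[1,R]$.
Hence, the $j$-th component $t_j(q,c)$ of $\sigma(Y_j(q,c))$ is a continuous function with values in $(0,R]$.
We vary the price $q$ and adjust the budget $c$ according to
\begin{equation}\label{eq:ode}
 c'(q)=t_j(q,c(q)).
\end{equation}

\begin{lemma}\label{lem:ode}
Let $R<\infty$ and $C_R(u)<C<\infty$. Let $c\ge1$ solve \eqref{eq:ode} on a closed subinterval of $[0,1]$. Then:
\begin{itemize}
\item[(i)] $c'$ is Lipschitz continuous, and $c\,|c''|\le C\,(c')^2$ wherever $c''$ exists;
\item[(ii)] $c^{\,C+1}$ is convex.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $E(q,\widetilde q)\triangleq c(q)+(\widetilde q-q)c'(q)-c(\widetilde q)$.
The point $y=\sigma(Y_j(q,c(q)))$ has $y_j=c'(q)$, so
\[
 \widetilde q\,y_j+\sum_{i\ne j}y_i\le c(\widetilde q)+E(q,\widetilde q).
\]
The same holds with $q$ and $\widetilde q$ exchanged.
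Therefore, Lemma \ref{lem:pair} applies with $\eps$ equal to the maximum below, which is at most $R|q-\widetilde q|$.
Since $\omega_{u,R}(\eps)^2\le2C\eps$ for small $\eps\ge0$, we obtain for all sufficiently close $q,\widetilde q$ that
\begin{equation}\label{eq:twopoint}
 \big(\log c'(q)-\log c'(\widetilde q)\big)^2\le2C\max\left\{\frac{|E(q,\widetilde q)|}{c(\widetilde q)},\frac{|E(\widetilde q,q)|}{c(q)}\right\}.
\end{equation}
Let $D$ be the oscillation of $c'$ on a closed interval of small length $h$. There, $|E|\le hD$.
Choosing a maximizer and a minimizer of $c'$ in \eqref{eq:twopoint}, we get $D^2/R^2\le2ChD$.
Thus, $D\le2CR^2h$, and $c'$ is Lipschitz continuous.
If $c''(q)$ exists, then both $E(q,q+h)$ and $E(q+h,q)$ equal $-c''(q)h^2/2+o(h^2)$.
Dividing \eqref{eq:twopoint} by $h^2$ and letting $h\to0$ gives $(c''/c')^2\le C|c''|/c$, as required.

(ii) The function $c^{\,C}c'$ is Lipschitz continuous. By (i), its derivative $c^{\,C-1}(C(c')^2+c\,c'')$ is nonnegative almost everywhere.
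\end{proof}

We can now bound the sensitivity of an arbitrary utility function from below.

\begin{theorem}\label{th:lower}
For every utility function $u$ and every $R\in[1,\infty]$, we have $C_R(u)\ge m-1-\frac1R$.
\end{theorem}
\begin{proof}
Since $C_R(u)$ is nondecreasing in $R$, we may assume $R<\infty$. We may also assume $C_R(u)<\infty$.
Fix $C>C_R(u)$, and put
\[
 \kappa\triangleq C+1,\qquad \overline c\triangleq(1+\kappa R)^{1/\kappa}.
\]
Fix $j$, and extend $t_j$ by $t_j(q,c)\triangleq t_j(q,1)$ for $c<1$.
Then $t_j$ is continuous, positive, and bounded.
By Peano's theorem, an increasing solution of \eqref{eq:ode} on $[0,1]$ passes through any given point.

Let $c_0$ be a solution with $c_0(0)=1$.
Every Pareto optimal point of $Y_j(0,1)$ has $y_j=R$, so $c_0'(0)=R$.
By Lemma \ref{lem:ode}, $c_0(1)^\kappa\ge1+\kappa R$, i.e.\ $c_0(1)\ge\overline c$.

Let $c_1$ be a solution with $c_1(1)=\overline c$.
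The function $c\triangleq\min\{c_0,c_1\}$ is again a solution, because $c_0$ and $c_1$ have the same derivative wherever they meet.
It satisfies $c(0)\le1$ and $c(1)=\overline c>1$. Hence, $c(q_0)=1$ for some $q_0\in[0,1)$.
The convexity of $c^\kappa$ on $[q_0,1]$ yields
\[
 \kappa\,\overline c^{\,\kappa-1}\,t_j(1,\overline c)\ge\frac{\overline c^{\,\kappa}-1}{1-q_0}\ge\kappa R.
\]
The set $Y_j(1,\overline c)$ does not depend on $j$, so $\sum_j t_j(1,\overline c)\le\overline c$.
Summing over $j$, we obtain $1+\kappa R=\overline c^{\,\kappa}\ge mR$.
Thus, $C\ge m-1-1/R$ for every $C>C_R(u)$.
\end{proof}

For $R=\infty$, we can bound the modulus at each error level. For $\kappa\ge1$ define
\begin{equation}\label{eq:Omega}
 \Omega_\kappa(\eps)\triangleq\arcosh\big(\cosh\eps+(\kappa-1)\sinh\eps\big).
\end{equation}
For $\eps>0$ this is strictly increasing in $\kappa$, and $\Omega_\kappa(\eps)^2=2(\kappa-1)\eps+O(\eps^2)$.
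For $p\in\R^m_{++}$ let $\Delta_p\triangleq\{y\in\R^m_+:p\T y\le1\}$.
If $u$ is stable on $\Y$, the {\it shares} $p_j\sigma_j(\Delta_p)$, $j=1,\ldots,m$, are positive and sum to one.
We denote their infimum over all $p$ and $j$ by $b(u)$, so that $b(u)\le1/m$.

\begin{proposition}\label{prop:share}
Let $u$ be stable on $\Y$, and put $b=b(u)$. Then:
\begin{itemize}
\item[(i)] $b>0$;
\item[(ii)] $\omega_{u,\infty}(\eps)\ge\Omega_{1/b}(\eps)$ for every $\eps>0$.
\end{itemize}
\end{proposition}
\begin{proof}
Fix $p$ and $j$, and put $y\triangleq\sigma(\Delta_p)$ and $\beta\triangleq p_jy_j\in(0,1)$.

(i) Consider
\[
 Z\triangleq\{z\in\Delta_p:z_j\le2y_j\},\qquad
 Z'\triangleq\Big\{z\in\R^m_+:\sum_{i\ne j}p_iz_i\le1,\ z_j\le2y_j\Big\}.
\]
Then $Z\subseteq Z'\subseteq(1+2\beta)Z$.
We have $\sigma(Z)=y$ by \eqref{eq:iia}, and $\sigma_j(Z')=2y_j$ by Pareto optimality.
Hence, $\omega_{u,\infty}(2\beta)\ge\log2$. By stability, $\beta$ is bounded away from zero.

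(ii) We may assume that $\omega\triangleq\omega_{u,\infty}(\eps)$ is finite. For $\lambda\in(0,\beta]$ define $q\in\R^m_{++}$ by
\[
 q_j\triangleq e^\eps\frac{\lambda}{\beta}\,p_j,\qquad q_i\triangleq e^\eps\frac{1-\lambda}{1-\beta}\,p_i,\quad i\ne j,
\]
and put $z\triangleq\sigma(\Delta_q)$. Then $q\T y=e^\eps$ for all $\lambda$.
At $\lambda=\beta$ we have $p\T z=e^{-\eps}$, while $p\T z\ge p_jb/q_j\to\infty$ for $\lambda\downarrow0$.
By continuity, we can fix $\lambda<\beta$ with $p\T z=e^\eps$.
Lemma \ref{lem:pair} then gives $r\triangleq z_j/y_j\le e^\omega$.
With $s\triangleq\sum_{i\ne j}p_iz_i/(1-\beta)$, the relations $p\T z=e^\eps$, $q\T z=1$, and $q_jz_j\ge b$ read
\[
 \beta r+(1-\beta)s=e^\eps,\qquad \lambda r+(1-\lambda)s=e^{-\eps},\qquad \lambda r\ge b\,e^{-\eps}.
\]
We eliminate $s$ from the two equations, which shows in particular that $r>e^\eps$. Using $\lambda\ge b\,e^{-\eps-\omega}$, we get
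\[
 2(1-\beta)\sinh\eps=(\beta-\lambda)(r-e^\eps)\le\big(\beta-b\,e^{-\eps-\omega}\big)\big(e^\omega-e^\eps\big).
\]
Now choose $p$ and $j$ so that $\beta\to b$.
In the limit, $(1-b)\sinh\eps\le b\,(\cosh\omega-\cosh\eps)$, which is the claim.
\end{proof}

In \cite{lsss}, the barrier property is imposed in order to dispense with the constraints $f(x)\le a$.
It turns out to be necessary for stability under arbitrary units.

\begin{theorem}\label{th:barrier}
Every utility function which is stable on $\Y$ is a barrier.
\end{theorem}
\begin{proof}
If $u(y)=u(0)$ for some $y>0$, then $u$ is constant on a small simplex $\Delta_p$. This contradicts Proposition \ref{prop:single}.
Hence, $u>u(0)$ on $\R^m_{++}$.

Let $z\in\R^m_+$ have $z_j=0$, and put $b=b(u)>0$.
Choose $h>0$ with $be^{-h}+(1-b)e^{bh}\le1$. This is possible because the left-hand side has derivative $-b^2$ at $h=0$.
For $M>0$ and $k=0,1,\ldots$, define $p^k$ by $p^k_j\triangleq Me^{kh}$ and $p^k_i\triangleq Me^{-bkh}$, $i\ne j$, and put $y^k\triangleq\sigma(\Delta_{p^k})$.
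With $\beta\triangleq p^{k+1}_jy^{k+1}_j\ge b$, we have
\[
 (p^k)\T y^{k+1}=\beta e^{-h}+(1-\beta)e^{bh}\le1.
\]
Thus, $u(y^{k+1})\le u(y^k)$ for all $k$.
Since $z\in\Delta_{p^k}$ for large $k$, we get $u(z)\le u(y^0)\le u(\one/M)$.
Letting $M\to\infty$ gives $u(z)=u(0)$.
\end{proof}

\section{Classical utility functions}\label{sec:classical}

We compare the bounds of Section \ref{sec:frame} with the three families studied in \cite{lsss}. All weights $\alpha_j$ are taken positive.
The upper bounds, here and in Section \ref{sec:optimal}, use an elementary inequality.

\begin{lemma}\label{lem:rs}
Let $\kappa>1$ and $r,s>0$ satisfy
\[
 r+(\kappa-1)s\le\kappa e^\eps,\qquad \frac1r+\frac{\kappa-1}{s}\le\kappa e^\eps.
\]
Then $|\log r|\le\Omega_\kappa(\eps)$.
\end{lemma}
\begin{proof}
We have $(\kappa-1)^2\le(\kappa e^\eps-r)(\kappa e^\eps-1/r)=\kappa^2e^{2\eps}-2\kappa e^\eps\cosh(\log r)+1$.
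Hence, $\cosh(\log r)\le e^{-\eps}+\kappa\sinh\eps=\cosh\Omega_\kappa(\eps)$.
\end{proof}

\subsection{Cobb-Douglas utility function}

Let $u_{\text{CD}}(y)\triangleq\prod_jy_j^{\alpha_j}$, where we may assume $\sum_j\alpha_j=1$. Its modulus can be computed exactly.

\begin{proposition}\label{prop:cd}
With $\kappa=1/\min_j\alpha_j$, we have $\omega_{u_{\text{\rm CD}},\infty}(\eps)=\Omega_\kappa(\eps)$ for every $\eps>0$.
\end{proposition}
\begin{proof}
Let $d(Y,Z)\le\eps$, and let $y$ and $z$ maximize $u_{\text{CD}}$ on $Y$ and $Z$. Both are positive, and we put $r_i\triangleq z_i/y_i$.
The first-order condition at $y$ says that $\sum_i\alpha_iy_i'/y_i\le1$ for all $y'\in Y$.
Taking $y'=e^{-\eps}z$ gives $\sum_i\alpha_ir_i\le e^\eps$. Symmetrically, $\sum_i\alpha_i/r_i\le e^\eps$.
Fix $j$, and put $s\triangleq\sum_{i\ne j}\alpha_ir_i/(1-\alpha_j)$.
By Jensen's inequality, $\sum_{i\ne j}\alpha_i/r_i\ge(1-\alpha_j)/s$.
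Lemma \ref{lem:rs} now gives $|\log r_j|\le\Omega_{1/\alpha_j}(\eps)\le\Omega_\kappa(\eps)$.
In particular, $u_{\text{CD}}$ is stable on $\Y$.
Its shares on every $\Delta_p$ are $\alpha_1,\ldots,\alpha_m$, so the reverse inequality follows from Proposition \ref{prop:share}.
\end{proof}

Under arbitrary units, equal weights cannot be improved upon by any stable utility function.

\begin{theorem}\label{th:cd}
Let $u$ be stable on $\Y$. Then $\omega_{u,\infty}(\eps)\ge\Omega_m(\eps)$ for every $\eps>0$. Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] equality holds for some $\eps>0$;
\item[(ii)] equality holds for all $\eps>0$;
\item[(iii)] $u(y)$ is a strictly increasing function of the product $y_1\cdots y_m$.
\end{itemize}
\end{theorem}
\begin{proof}
The inequality follows from Proposition \ref{prop:share} and $b(u)\le1/m$.
By Proposition \ref{prop:cd}, (iii) implies (ii), and (ii) implies (i).

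Assume (i). Proposition \ref{prop:share} forces $b(u)=1/m$, so all shares equal $1/m$.
Thus, every $y>0$ equals $\sigma(\Delta_p)$ for $p_j=1/(my_j)$. For $y,z>0$ it follows that
\begin{equation}\label{eq:revealed}
 \sum_j z_j/y_j<m\quad\Longrightarrow\quad u(z)<u(y).
\end{equation}
Indeed, otherwise the infinitely many Pareto optimal points of $\Delta_p$ above $z$ would all maximize $u$.

Let $y,z>0$ satisfy $\prod_jz_j<\prod_jy_j$. For large $N$,
\[
 \sum_j(z_j/y_j)^{1/N}=m+\frac1N\sum_j\log(z_j/y_j)+O(N^{-2})<m.
\]
We apply \eqref{eq:revealed} to consecutive points of the sequence with components $y_j^{1-k/N}z_j^{k/N}$, $k=0,\ldots,N$, and obtain $u(z)<u(y)$.
By continuity, positive vectors with equal products have equal utility.
Theorem \ref{th:barrier} takes care of the vectors with product zero.
\end{proof}

This proves \eqref{eq:main} for $R=\infty$.
Symmetry and invariance under changes of units, which are axioms in \cite{nash}, appear here as consequences of optimal stability.

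\subsection{Leontief utility function}

Let $u_{\text{MIN}}(y)\triangleq\min_j\alpha_jy_j$. It is optimal for two normalized objectives and unstable in all other cases.
Part (i) below concerns the solution of \cite{ks}, whose Pareto optimality is well known.

\begin{proposition}\label{prop:min}
The Leontief utility function has these properties:
\begin{itemize}
\item[(i)] if $m=2$ and $\alpha_1=\alpha_2$, then $\omega_{u_{\text{\rm MIN}},1}(\eps)\le\eps$, and so $C_1(u_{\text{\rm MIN}})=0$;
\item[(ii)] if $(m-1)R>1$, then $u_{\text{\rm MIN}}$ is not stable on $\Y_R$ for any weights.
\end{itemize}
\end{proposition}
\begin{proof}
(i) For $Y\in\Y_1$, let $\tau$ be maximal with $\tau\one\in Y$. The maximizers are the points of $Y$ above $\tau\one$.
If $(\tau+\delta,\tau)\in Y$ with $\delta>0$, then $I_2(Y)=I_1(Y)>\tau$.
A small step from this point towards $(0,I_2(Y))$ would then make both components larger than $\tau$, a contradiction.
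By symmetry, $\tau\one$ is the only maximizer. An error $\eps$ changes $\log\tau$ by at most $\eps$.

(ii) We may assume $R<\infty$. Let $\alpha_j$ be the largest weight.
For $q>0$, the only maximizer on $Y_j(q,1)$ is proportional to $(1/\alpha_1,\ldots,1/\alpha_m)$, and hence it has $y_j\le1/(m-1)$.
For $q=0$, every Pareto optimal point has $y_j=R>1/(m-1)$.
\end{proof}

\subsection{CES utility function}

Let $u_{\text{CES}}(y)\triangleq(\sum_j\alpha_jy_j^\rho)^{1/\rho}$ with $\rho\le1$, $\rho\ne0$.
We identify the case $\rho=0$ with $u_{\text{CD}}$.
The linear case $\rho=1$ is not stable on any $\Y_R$, since it has many Pareto optimal maximizers on $\{y\in[0,1]^m:\alpha\T y\le\max_j\alpha_j\}$.

\begin{proposition}\label{prop:ces}
Let $\rho<1$. For any weights:
\begin{itemize}
\item[(i)] if $R<\infty$ and $(m-1)R>1$, then
\[
 C_R(u_{\text{\rm CES}})\ge\frac{m-1}{1-\rho}\,\max\big\{1,((m-1)R)^{-\rho}\big\};
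\]
\item[(ii)] if $\rho\ne0$ and $(m-1)R\ge e$, then $C_R(u_{\text{\rm CES}})>m-1$;
\item[(iii)] if $\rho\ne0$, then $u_{\text{\rm CES}}$ is not stable on $\Y$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We may assume that the sensitivity is finite. Let $\alpha_j$ be the smallest weight, and put
\[
 s\triangleq\frac1{1-\rho},\qquad\theta\triangleq\frac{\alpha_j^s}{\sum_{i\ne j}\alpha_i^s}\le\frac1{m-1}.
\]
As long as the bounds $y\le R\one$ are inactive, the first-order conditions on $Y_j(q,c)$ give
\begin{equation}\label{eq:demand}
 \frac{y_j}{\sum_{i\ne j}y_i}=\theta q^{-s},\qquad t_j(q,c)=\frac{c\,\theta q^{-s}}{1+\theta q^{1-s}}.
\end{equation}
Given $\xi\in(1/(m-1),R)$, choose $q\in(0,1)$ with $\theta q^{-s}=\xi$, and $c=1+q\xi$.
Then $y_j=\xi$ and $\sum_{i\ne j}y_i=1$.
Since $m\ge3$ or $R>1$, the bounds are indeed inactive near $(q,c)$.
Along the solution of \eqref{eq:ode} through this point, logarithmic differentiation of \eqref{eq:demand} gives $c''/c'=s\,(c'/c-1/q)$.
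By Lemma \ref{lem:ode},
\[
 C_R(u_{\text{CES}})\ge\frac{c\,|c''|}{(c')^2}=\frac{s}{q\xi}=s\,\theta^{\rho-1}\xi^{-\rho}\ge s\,(m-1)\big((m-1)\xi\big)^{-\rho}.
\]
It remains to let $\xi$ tend to either end of its interval.

(ii) We may assume $R<\infty$ and use (i).
For $\rho>0$ we have $1/(1-\rho)>1$. For $\rho<0$ we have $e^{-\rho}>1-\rho$.

(iii) Every $y>0$ is the solution on some $\Delta_p$, with shares $\alpha_jy_j^\rho/\sum_i\alpha_iy_i^\rho$.
These are not bounded away from zero, so Proposition \ref{prop:share} excludes stability.
\end{proof}

For $\rho=0$, Propositions \ref{prop:cd} and \ref{prop:ces} show that $u_{\text{CD}}$ with equal weights has sensitivity $m-1$ whenever $(m-1)R>1$.
For finite $R$, this leaves a gap of $1/R$ to Theorem \ref{th:lower}.

\section{Optimal utility functions}\label{sec:optimal}

We close the gap by constructing a new utility function. Throughout this section, let $1\le R<\infty$ and $(m-1)R>1$, and put
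\[
 \mu\triangleq1/R\in(0,1],\qquad\kappa\triangleq m-\mu>1.
\]
Lemma \ref{lem:ode} suggests what to look for.
The cost of a given utility level, raised to the power $\kappa$, should be convex in each price separately.
It should be affine along the paths used in the proof of Theorem \ref{th:lower}.
For Cobb-Douglas with equal weights, the $m$-th power of the cost is proportional to $p_1\cdots p_m$.
We lower its degree from $m$ to $m-\mu$ by fractional differentiation in the direction $\one$.

For any vector $p$ write $P_p(s)\triangleq\prod_i(p_i-s)$.
Let $\nu$ be the measure on $[0,\infty)$ with density $(1-\mu)s^{-\mu}$ if $\mu<1$, and the unit mass at zero if $\mu=1$.
On the open cone $D\triangleq\{p\in\R^m:p_{(2)}>0\}$ we define
\begin{equation}\label{eq:F}
 F(p)\triangleq-\int_{[0,\,p_{(2)}]}P_p'(s)\,d\nu(s),\qquad \Gamma\triangleq\{p\in D:F(p)>0\}.
\end{equation}
Up to a constant factor, $F(p)$ is the Riemann-Liouville derivative of order $\mu$ of $t\mapsto\prod_i(p_i+t)$ at $t=0$, with base point $-p_{(2)}$.
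For $\mu=1$ it is the elementary symmetric polynomial of degree $m-1$, and $\mu=0$ would give back $p_1\cdots p_m$.
The choice of the second smallest price as base point is what yields convexity in each price.
The properties which we need are collected next and verified in the Appendix.

\begin{proposition}\label{prop:F}
The function $F$ is continuously differentiable on $D$ and homogeneous of degree $\kappa$, and $\Gamma$ is an open cone containing $\R^m_{++}$. For $p\in\Gamma$ and each $j$:
\begin{itemize}
\item[(i)] $\partial_jF(p)>0$, and if $F(p)+t\,\partial_jF(p)>0$, then $p+t\unit_j\in\Gamma$ and $F(p+t\unit_j)\ge F(p)+t\,\partial_jF(p)$;
\item[(ii)] if $p_j\le0$, then $\sum_{i\ne j}\partial_iF(p)\le\mu\,\partial_jF(p)$;
\item[(iii)] $p_{(1)}\ge-\mu\,p_{(2)}$.
\end{itemize}
Moreover, $v\triangleq F^{1/\kappa}$ extends continuously from $\Gamma$ to its closure $\overline\Gamma$, with $v=0$ on $\overline\Gamma\setminus\Gamma$.
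\end{proposition}

By (iii), and since $m\ge3$ or $\mu<1$, we have $\one\T p>0$ on $\overline\Gamma\setminus\{0\}$.
Hence, $T\triangleq\{p\in\overline\Gamma:\one\T p=1\}$ is compact and generates $\overline\Gamma$.
We define
\begin{equation}\label{eq:uR}
\begin{aligned}
 U&\triangleq\{w\in\R^m:p\T w\ge v(p)\text{ for all }p\in\overline\Gamma\},\\
 u_R(y)&\triangleq\sup\{\tau\ge0:\tau w\le y\text{ for some }w\in U\},\qquad y\in\R^m_+.
\end{aligned}
\end{equation}
Concavity of $v$ is not needed in what follows.

\begin{proposition}\label{prop:uR}
The set $U$ is a nonempty closed convex subset of $\R^m_{++}$, and the supremum in \eqref{eq:uR} is attained.
The function $u_R$ is continuous, concave, homogeneous of degree one, monotone, and a barrier.
\end{proposition}
\begin{proof}
The set $U$ is closed and convex, and it contains $t\one$ for $t\ge\max_Tv$.
For $w\in U$, Proposition \ref{prop:F}(i) gives $\one\T w+tw_j\ge v(\one+t\unit_j)\to\infty$ as $t\to\infty$. Hence, $w_j>0$.

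We have $u_R(y)\le\one\T y/v(\one)$.
Suppose that $\tau_kw^k\le y^k$ with $w^k\in U$, $y^k\to y$, and $\tau_k\to\tau>0$.
Then the $w^k$ have a limit point $w\in U$, and $\tau w\le y$.
This shows that the supremum is attained and that $u_R$ is upper semicontinuous.
Monotonicity and homogeneity are clear, and the convexity of $U$ makes $u_R$ superadditive, hence concave.
Since $\emptyset\ne U\subseteq\R^m_{++}$, the function $u_R$ is positive on $\R^m_{++}$ and zero on the boundary.
It is continuous on $\R^m_{++}$ by concavity, and at the boundary by upper semicontinuity and nonnegativity.
\end{proof}

The next lemma describes the supporting hyperplanes of $U$.
Its first part is a curvature bound, which will give stability. Its second part will give Pareto optimality.

\begin{lemma}\label{lem:support}
Let $w\in U$ and $p\in\R^m$ satisfy $1=p\T w\le p\T w'$ for all $w'\in U$. Then, for each $j$:
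\begin{itemize}
\item[(i)] $\displaystyle \kappa\,p\T w'\ge\frac{w_j'}{w_j}+(\kappa-1)\Big(\frac{w_j}{w_j'}\Big)^{1/(\kappa-1)}$ for all $w'\in U$;
\item[(ii)] if $p_j=0$, then $w_j\ge R\sum_{i\ne j}w_i$.
\end{itemize}
\end{lemma}
\begin{proof}
We first represent $p$ by active constraints.
The set $T_0\triangleq\{q\in T:q\T w=v(q)\}$ is compact and lies in the hyperplane $\one\T q=1$, so it generates a closed convex cone.
If $p$ were outside this cone, there would be a vector $g$ with $p\T g<0\le q\T g$ for all $q\in T_0$.
After adding a small positive multiple of $\one$ to $g$, both inequalities are strict.
By the compactness of $T$, we would have $w+tg\in U$ for small $t>0$, in contradiction to the assumption on $w$.
Thus, $p$ is a finite sum
\[
 p=\sum_lp^l,\qquad p^l\in\overline\Gamma\setminus\{0\},\qquad v_l\triangleq v(p^l)=(p^l)\T w,\qquad\sum_lv_l=1.
\]
If $p^l\in\Gamma$, then $p^l$ minimizes $q\mapsto q\T w-v(q)$ on the open set $\Gamma$. Hence, $w=\nabla v(p^l)$, i.e.
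\begin{equation}\label{eq:grad}
 \nabla F(p^l)=\kappa\,v_l^{\kappa-1}w.
\end{equation}

(i) Put $\theta\triangleq(w_j/w'_j)^{1/(\kappa-1)}$.
For $p^l\in\Gamma$, let $t\triangleq v_l(\theta^\kappa-1)/(\kappa w_j)$.
By \eqref{eq:grad}, $F(p^l)+t\,\partial_jF(p^l)=(\theta v_l)^\kappa>0$.
Proposition \ref{prop:F}(i) and $w'\in U$ give $(p^l+t\unit_j)\T w'\ge\theta v_l$.
Since $\theta^\kappa w'_j/w_j=\theta$, this means
\[
 \kappa\,(p^l)\T w'\ge v_l\Big(\frac{w'_j}{w_j}+(\kappa-1)\theta\Big).
\]
The same inequality holds for $p^l\notin\Gamma$, where $v_l=0$. Summing over $l$ gives the claim.

(ii) There is an $l$ with $p^l_j\le0$.
If $p^l\in\Gamma$, the claim follows from \eqref{eq:grad} and Proposition \ref{prop:F}(ii).
Otherwise, $(p^l)\T w=0$, so $p^l$ has a negative component.
By Proposition \ref{prop:F}(iii), which extends to $\overline\Gamma$, all its other components are positive and at least $R$ times as large in absolute value.
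The negative component is therefore the $j$-th one, and
\[
 0=(p^l)\T w\ge|p^l_j|\Big(R\sum_{i\ne j}w_i-w_j\Big).\qedhere
\]
\end{proof}

We are now in a position to show that $u_R$ attains the bound of Theorem \ref{th:lower}.

\begin{theorem}\label{th:upper}
The utility function $u_R$ has these properties:
\begin{itemize}
\item[(i)] on every $Y\in\Y_R$ it has exactly one maximizer, and this maximizer is Pareto optimal;
\item[(ii)] $\omega_{u_R,R}(\eps)\le\Omega_{m-1/R}(\eps)$ for all $\eps\ge0$, and $C_R(u_R)=m-1-\frac1R$;
\item[(iii)] if $Y\in\Y_R$, and $Z\in\Y$ is arbitrary with $d(Y,Z)\le\eps$, then every maximizer of $u_R$ on $Z$ is within distance $\Omega_{m-1/R}(\eps)+2\eps$ of the maximizer on $Y$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $Y\in\Y$ be arbitrary, and let $\widehat y$ maximize $u_R$ on $Y$, with value $\tau>0$.
Choose $w\in U$ with $y\triangleq\tau w\le\widehat y$. Then $y\in Y$ and $y>0$.
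By the maximality of $\tau$, the convex set $\tau U$ does not meet the interior of $Y$.
Hence, there is $p\ne0$ with
\begin{equation}\label{eq:sep}
 p\T y'\le p\T y\le\tau\,p\T w',\quad\forall y'\in Y,\ w'\in U.
\end{equation}
Each component of $y$ can be decreased within $Y$, so $p\ge0$.
We normalize $p\T w=1$, i.e.\ $p\T y=\tau$. Then Lemma \ref{lem:support} applies to $w$ and $p$.

Let $Z\in\Y$ satisfy $d(Y,Z)\le\eps$, and construct $z=\tau'w'\le\widehat z$ in the same way from a maximizer $\widehat z$ on $Z$.
Fix $j$, and put
\[
 r\triangleq\frac{z_j}{y_j},\qquad s\triangleq\frac{\tau'}{\tau}\Big(\frac{w_j}{w'_j}\Big)^{1/(\kappa-1)}.
\]
Since $e^{-\eps}z\in Y$, \eqref{eq:sep} gives $(\tau'/\tau)\,p\T w'\le e^\eps$.
By Lemma \ref{lem:support}(i), $r+(\kappa-1)s\le\kappa e^\eps$.
Exchanging $Y$ and $Z$ replaces $r$ and $s$ by their reciprocals. Lemma \ref{lem:rs} therefore yields
\begin{equation}\label{eq:close}
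 d(y,z)\le\Omega_\kappa(\eps).
\end{equation}

Next, we show that
\begin{equation}\label{eq:improve}
 y'\in Y,\quad y'\ge y,\quad y'_j>y_j\qquad\Longrightarrow\qquad y_j\ge R\min_kI_k(Y).
\end{equation}
Indeed, \eqref{eq:sep} forces $p_j=0$, so $y_j\ge R\sum_{i\ne j}y_i$ by Lemma \ref{lem:support}(ii).
Let $p_k$ be the largest component of $p$. As $I_k(Y)\unit_k\in Y$, we have
\[
 p_kI_k(Y)\le p\T y\le p_k\sum_{i\ne j}y_i,
\]
and \eqref{eq:improve} follows.

(i) If $Y\in\Y_R$, the conclusion of \eqref{eq:improve} gives $y_j\ge I_j(Y)$, which is incompatible with $y'_j>y_j$.
Hence, $y$ is Pareto optimal and $\widehat y=y$.
Uniqueness follows from \eqref{eq:close} with $Z=Y$ and $\eps=0$.

(ii) The bound on the modulus follows from the proof of (i) and \eqref{eq:close}.
It implies $C_R(u_R)\le\kappa-1$, and Theorem \ref{th:lower} gives equality.

(iii) If $\widehat z_j>z_j$, then \eqref{eq:improve}, applied to $Z$, gives
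\[
 z_j\ge R\min_kI_k(Z)\ge e^{-\eps}I_j(Y)\ge e^{-2\eps}\,\widehat z_j.
\]
Thus, $d(z,\widehat z)\le2\eps$, and we conclude by \eqref{eq:close}.
\end{proof}

Theorems \ref{th:lower}, \ref{th:cd}, and \ref{th:upper}, together with Proposition \ref{prop:min}(i), prove \eqref{eq:main} in all cases.

\begin{remark}\label{rem:units}
Every problem can be brought into $\Y_1$ by dividing each benefit by its ideal value. This costs $m$ single-objective problems.
Theorem \ref{th:upper}(iii) then covers all perturbations, including those which move the ideal benefits, provided that the units are kept fixed.
Recomputing the units after a perturbation changes the utility function and may double the distance between the two problems.
We also stress that, for finite $R$, optimality refers to the limit $\eps\downarrow0$, and that uniqueness of the optimal utility function is not claimed.
\end{remark}

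\section{Portfolio selection with three objectives}\label{sec:portfolio}

The portfolio model in \cite[Section 5]{lsss} has three objectives: risk, expected return, and a sustainability score.
We write all three as minimization objectives and normalize the benefits by their ideal values $I_j$. Thus, $m=3$ and $R=1$.

Here $F(p)=p_1p_2+p_1p_3+p_2p_3$ is a quadratic form of signature $(1,2)$, and the inverse of its matrix defines the form $(\one\T w)^2-2\|w\|_2^2$.
Since $F\le0$ wherever $p_{(2)}=0$, the cone $\Gamma$ is the component of $\{F>0\}$ which contains $\one$.
The reverse Cauchy-Schwarz inequality gives
\[
 U=\Big\{w\in\R^3:\one\T w\ge\sqrt{1+2\|w\|_2^2}\Big\}.
\]
Hence, the least sensitive scalarization is
\[
\begin{array}{cl}
\underset{x,\,y,\,\tau}{\mbox{maximize}} & \tau\\[1mm]
\mbox{s.t.} & \sqrt{\tau^2+2\|y\|_2^2}\le y_1+y_2+y_3,\\[1mm]
 & I_j\,y_j\le a_j-f_j(x),\ j=1,2,3,\qquad x\in K.
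\end{array}
\]
For the portfolio model, this is a second-order cone program.
From $(\one\T y)^2-2\|y\|_2^2=4y_1y_2-(y_1+y_2-y_3)^2$ we obtain, for $y_1\le y_2\le y_3$,
\[
 u_1(y)=\left\{\begin{array}{ll}
 \sqrt{4y_1y_2-(y_1+y_2-y_3)^2} & \text{if } y_3\le y_1+y_2,\\[1mm]
 2\sqrt{y_1y_2} & \text{otherwise}.
 \end{array}\right.
\]
By Heron's formula, $u_1(y)$ is four times the largest area of a triangle whose squared side lengths do not exceed $y_1,y_2,y_3$.

Table \ref{tab:values} compares the sensitivities.
The CES entry is the minimum over $\rho$ of the bound in Proposition \ref{prop:ces}(i).
To first order, $u_1$ tolerates twice the data error that Cobb-Douglas does, for the same worst-case accuracy of the benefits.

\begin{table}[h]
\centering
\begin{tabular}{lc}
utility function & $C_1(u)$ for $m=3$\\ \hline
Leontief or linear, any weights & $\infty$\\
Cobb-Douglas, equal weights & $2$\\
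CES, any weights and any $\rho<1$ & $\ge e\log2\approx1.88$\\
$u_1$ (optimal) & $1$
\end{tabular}
\caption{Sensitivity for three normalized objectives}
\label{tab:values}
\end{table}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:F}]
Homogeneity follows by rescaling the variable of integration in \eqref{eq:F}. For $p\in\R^m$ and $\lambda>0$ put
\[
 \Phi(p,\lambda)\triangleq-\int_{[0,\lambda]}P_p'(s)\,d\nu(s)+(1-\mu)\lambda^{-\mu}P_p(\lambda).
\]
This function is smooth and affine in each $p_j$, and
\begin{equation}\label{eq:Phi}
 \partial_\lambda\Phi(p,\lambda)=-\mu(1-\mu)\lambda^{-\mu-1}P_p(\lambda).
\end{equation}
Since $P_p(p_{(2)})=0$, we have $F(p)=\Phi(p,p_{(2)})$ and $\partial_\lambda\Phi(p,p_{(2)})=0$ on $D$.
The map $p\mapsto p_{(2)}$ is Lipschitz continuous.
Therefore, $F$ is differentiable, with the continuous gradient $\nabla F(p)=(\nabla_p\Phi)(p,p_{(2)})$.

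We claim that $F$ is convex in each variable. Fix $q=p_{-j}$.
The derivative $\partial_jF(p)=(\partial_{p_j}\Phi)(p,p_{(2)})$ depends on $p_j$ only through $\lambda=p_{(2)}$.
This number is the projection of $p_j$ onto $[q_{(1)},q_{(2)}]$, where $q_{(2)}\triangleq\infty$ if $m=2$. In particular, it is nondecreasing in $p_j$.
For positive $\lambda$ in this interval we have $P_q(\lambda)\le0$, and \eqref{eq:Phi} gives
\[
 \partial_\lambda\partial_{p_j}\Phi(p,\lambda)=-\mu(1-\mu)\lambda^{-\mu-1}P_q(\lambda)\ge0.
\]
Thus, $\partial_jF$ is nondecreasing in $p_j$, as claimed.

We need a second representation of $F$. For $q\in\R^{m-1}_{++}$ put
\[
 A(q)\triangleq-\int_{[0,\,q_{(1)}]}P_q'\,d\nu,\qquad B(q)\triangleq\int_{[0,\,q_{(1)}]}P_q\,d\nu.
\]
Both functions are positive and nondecreasing in each $q_i$.
Further, $B(q)\to0$ if $q$ stays bounded and $q_{(1)}\to0$.
Since $P_{q+t\one}(s)=P_q(s-t)$ and $P_q(q_{(1)})=0$, the derivative of $t\mapsto B(q+t\one)$ at zero is $A(q)$.
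Let $p_j$ be a smallest component of $p\in D$, and let $q=p_{-j}$.
Then $-P_p'(s)=P_q(s)-p_jP_q'(s)+sP_q'(s)$.
Integration by parts gives $\int_{[0,\,q_{(1)}]}sP_q'(s)\,d\nu(s)=-(1-\mu)B(q)$ for $\mu<1$, and both sides vanish for $\mu=1$. Hence,
\begin{equation}\label{eq:AB}
 F(p)=p_jA(p_{-j})+\mu B(p_{-j})\qquad\text{if }p_j=p_{(1)}.
\end{equation}
In particular, the open cone $\Gamma$ contains $\R^m_{++}$.

(i) Let $J$ be the interval of all $t$ with $p+t\unit_j\in D$.
On $J$, the convex function $\varphi(t)\triangleq F(p+t\unit_j)$ lies above its tangent $F(p)+t\,\partial_jF(p)$, which is positive at $t=0$.
If $p_{-j}>0$, then $J=\R$, and \eqref{eq:AB} shows that $\varphi(t)\to-\infty$ for $t\to-\infty$.
Otherwise, $p_i\le0$ for exactly one $i\ne j$, and $J=(-p_j,\infty)$.
In this case, \eqref{eq:AB} gives $\varphi(t)\le\mu B((p+t\unit_j)_{-i})\to0$ for $t\downarrow-p_j$.
In both cases, the tangent has positive slope and is positive only at points of $J$. This proves (i).

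(ii) If $p_j\le0$, then $p_j$ is the smallest component of $p$. With $q=p_{-j}$ and $t>0$, \eqref{eq:AB} and the monotonicity of $A$ give
\[
 F\big(p+t(\one-\unit_j)\big)-F(p)\le\mu\big(B(q+t\one)-B(q)\big).
\]
Dividing by $t$ and letting $t\downarrow0$, we get $\sum_{i\ne j}\partial_iF(p)\le\mu A(q)=\mu\,\partial_jF(p)$.

(iii) Let $p_j=p_{(1)}$ and $q=p_{-j}$.
On $[0,q_{(1)})$ we have $-P_q'(s)\ge P_q(s)/(q_{(1)}-s)\ge P_q(s)/q_{(1)}$, so $B(q)\le p_{(2)}A(q)$.
By \eqref{eq:AB}, $0<F(p)\le(p_{(1)}+\mu\,p_{(2)})A(q)$.

Finally, let $p^k\in\Gamma$ converge to $p\notin\Gamma$.
If $p\in D$, then $F(p^k)\to F(p)=0$.
Otherwise, $p^k_{(2)}\to0$.
The last estimate in (iii) then gives $F(p^k)\to0$, because $p^k_{(1)}\le p^k_{(2)}$ and $A$ is bounded on bounded sets.
Hence, $v$ extends continuously by zero.
\end{proof}

\end{document}
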